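\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}

\begin{document}
\title{A Topological Throughput Limit for Continuous Queue-Based Allocation at a Two-Link Fluid Merge}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the UAV traffic model of Zhou, Jin and Sun, two links with weather-dependent capacities merge, and the downstream intake is divided in proportion to the two upstream queues. We ask how much throughput another rule could add, and prove a limit on all continuous functions of the two current queue lengths. Suppose that no constant split can carry the inflow under any distribution of the weather modes, even with the downstream link empty. Then, under every such rule, the total queue tends to infinity on every weather path. The cause is the topology of the plane. For two modes and a downstream link that is never the bottleneck, we construct Lipschitz rules showing that this condition and the mean-capacity condition determine the stabilizable inflows up to the factor $1+w/v$. Here $w$ and $v$ are the congestion-wave and free-flow speeds. When the links take turns being open at the critical flow $c$, the new constraint on the inflows is $\sqrt{a_1}+\sqrt{a_2}\le\sqrt c$, up to the same factor. In that example the limit disappears if the rule also reads the downstream density, or if three or more links take turns.
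\end{abstract}

\section{Introduction}

Weather changes the capacity of the airways used by Unmanned Aerial Vehicles (UAVs). Where two airways merge, the downstream intake has to be divided between them, and a share given to an airway that the weather has closed is wasted. Zhou, Jin and Sun~\cite{zjs} model such a junction by fluid queues whose capacities follow a Markov chain. They divide the intake in proportion to the upstream queue lengths. For this rule they prove that mean capacities must cover the inflows, and they give a sufficient condition for stability in the form of a bilinear inequality. They also suggest studying other allocation rules.

In this paper we determine how far a change of rule can improve the throughput. We keep the information structure of~\cite{zjs}: the shares are a continuous function of the current upstream queues, and the weather is not observed. This class is large. The weather determines the direction in which the queues move, so a rule with fine oscillations can make the state settle where the shares suit the current weather. In our main example, such rules serve as large a fraction of the inflow as one likes, at loads up to the mean capacity. Nevertheless, we prove that none of them is stable above a much smaller load.

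Earlier stability results for these models concern a given rule or a structured family. Jin and Amin~\cite{ja1} give necessary conditions and sufficient conditions for freeways with switching capacities. Jin and Wen~\cite{jw} do so for merges with fixed priorities. For parallel servers, Jin and Amin~\cite{ja2} study continuous monotone routing, and obtain an exact condition when there are two modes and the routing depends on the mode alone. Closest to our question, Tang and Jin~\cite{tj} compare information structures in single-origin networks. They attain the expected min-cut capacity when the mode is observed, and give a throughput guarantee for one controller that observes only densities. We know of no earlier bound for these models that separates all continuous queue-based rules from rules that observe the mode.

Related questions arise in discrete-time scheduling. Tassiulas and Ephremides~\cite{te} find the stability region when random connectivities are observed. Li and Neely~\cite{ln} bound it when the scheduler only remembers acknowledgments. Xu and Zhong~\cite{xz} quantify the value of memory under noisy observations. The rules considered here have neither acknowledgments nor memory.

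Our proofs use three classical ideas. Continuous static feedback can fail for topological reasons~\cite{brockett}. A foliation of the plane has no closed transversal~\cite{hr}, a fact that also underlies the causality of planar spacetimes~\cite{bee}. Finally, a controller can store information in the state of the plant, as in Witsenhausen's example~\cite{wits}. The arguments below are self-contained. The contributions are as follows.
\begin{enumerate}
\item For two upstream links, with any capacities and any number of modes, we prove a necessary condition that applies to every continuous rule based on the two queues. When it fails, the total queue diverges on every weather path (Theorem~\ref{th:limit}).
\item For two modes and a downstream link that is never the bottleneck, we show that there is no further obstruction besides mean capacity, up to the factor $1+w/v$ (Theorem~\ref{th:sharp}). This factor is $1.25$ for the speeds used in~\cite{zjs}.
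\item When the links take turns being open, we obtain a square-root law for two links (Corollary~\ref{cor:sqrt}). In the same example, a third observed state variable makes every inflow strictly below the mean capacities stabilizable (Theorem~\ref{th:three}).
\end{enumerate}

\section{Preliminaries}

We use the merge model of~\cite{zjs}, with $k\ge2$ upstream links and a general allocation rule. Upstream link $j\in\{1,\dots,k\}$ has a constant inflow $a_j>0$ and a queue $q_j\ge0$. The downstream link has index $0$ and density $q_0\in[0,\theta]$. We write $Q(t)$ for the state at time $t$, $|\cdot|$ for the 1-norm, and $s=q_1+\dots+q_k$.

The weather $I(t)$ is an irreducible continuous-time Markov chain on $\mathcal I=\{1,\dots,m\}$. Its stationary distribution is $p$, and its largest total jump rate is $\bar\lambda$. In mode $i$, link $j$ has capacity $c_{ji}\ge0$. Its mean capacity is $\bar c_j=\sum_ip_ic_{ji}$.

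An \emph{allocation rule} maps the state $q$ to a vector of shares $x(q)$ in $\mathcal X=\{x\in\R^k_{\ge0}:|x|\le1\}$. With free-flow speed $v$ and congestion-wave speed $w$, the dynamics are
\begin{equation}\label{eq:model}
\begin{aligned}
f_j&=\min\{vq_j,\ x_j(q)\,w(\theta-q_0),\ c_{ji}\},\\
\dot Q_j&=a_j-f_j\qquad(j=1,\dots,k),\\
\dot Q_0&=f_1+\dots+f_k-\min\{vq_0,c_{0i}\}.
\end{aligned}
\end{equation}
An \emph{upstream rule} depends only on $q_1,\dots,q_k$. The \emph{proportional rule} $x_j=q_j/s$ of~\cite{zjs} is an example. Its discontinuity at $s=0$ is immaterial, because every trajectory leaves a fixed neighborhood of $s=0$ for good. For this rule and for Lipschitz rules, the vector field is Lipschitz and solutions are unique. For a merely continuous rule, our negative results apply to every solution.

\begin{definition}
The merge is stable if there are $\beta>0$ and $C<\infty$ such that, for every initial condition,
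\[
\limsup_{t\to\infty}\frac1t\int_0^t\E\big[\exp(\beta|Q(\tau)|)\big]\,d\tau\le C .
\]
\end{definition}

The definition in~\cite{zjs} fixes $\beta=1$, but the exponent delivered by the Lyapunov function there is an unknown of the bilinear inequality. We therefore leave $\beta$ free. Our negative results exclude every $\beta>0$. By the law of large numbers, stability under any rule requires $a_j\le\bar c_j$.

\begin{definition}
A merge is \emph{clear} if
\[
c_{1i}+\dots+c_{ki}\le c_{0i}\le\frac{vw\theta}{v+w}\qquad\text{for all }i\in\mathcal I .
\]
It is \emph{rotating} if $m=k$ and, in mode $i$, links $i$ and $0$ have capacity $vw\theta/(v+w)$ while all other links have capacity zero.
\end{definition}

The first inequality says that the downstream link is never the bottleneck. The second is the critical-flow assumption of~\cite{zjs}. For a clear merge we set
\[
c=\max_i\sum_{j=1}^kc_{ji},\qquad r=w(\theta-c/v),\qquad\omega=1+w/v .
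\]
Then $c\le r\le w\theta\le\omega r$. The set $\{q_0\le c/v\}$ is invariant, and on it the intake $w(\theta-q_0)$ is at least $r$. A controller that observed the mode could use the shares $c_{ji}/r$ and waste no capacity there. A rotating merge is clear, with $r=c$ and $w\theta=\omega c$.

\section{Main Results}

We first state the limit for two upstream links. We then show that it is nearly attained, and finally that it depends on the rule having only two inputs.

\subsection{Two Upstream Queues: A Necessary Condition}

For $k=2$ and an intake $R>0$, define
\begin{equation}\label{eq:Phi}
\Phi(a,R)=\min_{x\in\mathcal X}\ \min_{\pi}\ \max_{j=1,2}\
\frac{a_j}{\sum_{i}\pi_i\min\{c_{ji},x_jR\}},
\end{equation}
where $\pi$ ranges over all probability vectors on $\mathcal I$ and $a_j/0=\infty$. Thus $\Phi(a,R)\le1$ means that some constant split would carry the inflow if the weather distribution could be chosen freely.

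\begin{theorem}\label{th:limit}
Let $k=2$, with any number of modes and any capacities. Suppose that $\Phi(a,w\theta)>1$. Then under every continuous upstream rule,
\[
Q_1(t)+Q_2(t)\to\infty
\]
for every initial condition and every weather path. If the rule is $L$-Lipschitz, then also
\[
\liminf_{t\to\infty}\ t^{-1/2}\max_{\tau\le t}|Q(\tau)|\ge\frac{\gamma'}{\sqrt{1+L}},
\]
where $\gamma'>0$ depends only on the parameters of the merge.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:limit}.
\end{proof}

The hypothesis gives, at each point of the $(q_1,q_2)$-plane, a line that the velocities of all modes cross in the same direction. The line depends on the rule and may vary rapidly from point to point. In the plane, such lines can be integrated into a family of curves. The state can cross these curves in one direction only, so it cannot return.

\subsection{Two Upstream Queues: A Sufficient Condition}

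\begin{theorem}\label{th:sharp}
Consider a clear merge with $k=2$ and two modes. If
\[
a_1<\bar c_1,\qquad a_2<\bar c_2,\qquad\Phi(a,r)<1,
\]
then some Lipschitz upstream rule with $x_1+x_2=1$ makes the merge stable.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:sharp}.
\end{proof}

The rule is built from two fine families of curves, one for each mode. Along a curve of mode $i$ the shares suit that mode, and the curve acts as a barrier that limits wasted capacity. The two families have to cross, and at a crossing one split must serve both modes. The condition $\Phi(a,r)<1$ provides this split. Since the crossings can be made very short, $p$ plays no part in that condition.

We have $\Phi(a,r)\le\omega\,\Phi(a,w\theta)$. So if $a$ meets the necessary conditions $a_j\le\bar c_j$ and $\Phi(a,w\theta)\le1$, then $\mu a$ meets the sufficient conditions for every $0<\mu<1/\omega$. For clear two-mode merges, the two theorems therefore determine the best throughput along every ray up to the factor $\omega$. The bounds coincide in the limit $w/v\to0$.

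\begin{corollary}\label{cor:sqrt}
Consider a rotating merge with $k=2$ and $a_j<p_jc$ for $j=1,2$. If $\sqrt{a_1}+\sqrt{a_2}<\sqrt c$, some Lipschitz upstream rule makes it stable. If $\sqrt{a_1}+\sqrt{a_2}>\sqrt{\omega c}$, no continuous upstream rule does.
\end{corollary}
\begin{proof}
Minimizing over $\pi$ gives $\Phi(a,R)=\min_x\sum_ja_j/\min\{c,x_jR\}$. By the Cauchy--Schwarz inequality this is at least $(\sqrt{a_1}+\sqrt{a_2})^2/R$, with equality when $R=c$.
\end{proof}

For comparison, we record elementary bounds for the proportional rule.

\begin{proposition}\label{pr:prop}
A rotating merge under the proportional rule is stable if $\sum_ja_j/p_j<c$. It is not stable if $\sum_ja_j/p_j>\omega c$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:prop}.
\end{proof}

Take $k=2$ and $a=\alpha cp$, so that $\alpha$ is the load relative to mean capacity. Up to the factor $\omega$, the proportional rule reaches $\alpha=1/2$, and the best continuous upstream rule reaches
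\[
\alpha=\frac1{1+2\sqrt{p_1p_2}} .
\]
With symmetric weather, the rule of~\cite{zjs} is therefore within the factor $\omega$ of the best in its class. With very asymmetric weather, the best rule approaches the full load $\alpha=1$.

The next result shows that Theorem~\ref{th:limit} is not a bound on average flows.

\begin{proposition}\label{pr:rate}
Consider a rotating merge with $k=2$ and $a=\alpha cp$, where $0<\alpha<1$. For every $\varepsilon>0$ there is a Lipschitz upstream rule under which $\limsup_{t\to\infty}|Q(t)|/t\le\varepsilon$ almost surely.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:rate}.
\end{proof}

Thus, for $\omega/(1+2\sqrt{p_1p_2})<\alpha<1$, the unserved fraction of the inflow can be made arbitrarily small, although the total queue diverges under every continuous upstream rule.

\subsection{Rules with a Third State Variable}

\begin{theorem}\label{th:three}
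Consider a rotating merge with $a_j<p_jc$ for all $j$.
\begin{enumerate}
\item[(a)] If $k\ge3$, some Lipschitz upstream rule makes it stable.
\item[(b)] If $k=2$, some Lipschitz rule $x(q_0,q_1,q_2)$ makes it stable.
\end{enumerate}
In both cases the shares sum to one.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:three}.
\end{proof}

For these merges, the mean-capacity condition is exact up to its boundary, although the weather is never observed. By Proposition~\ref{pr:prop}, the gain over the proportional rule along the ray $a=\alpha cp$ is a factor between $k/\omega$ and $k$.

The rules in Theorems~\ref{th:sharp} and~\ref{th:three} are tuned to the inflow $a$, but each also stabilizes all inflows close enough to $a$. Indeed, the proofs establish strict drift inequalities over a fixed time horizon. These persist by Gr\"onwall's inequality, because the vector field is globally Lipschitz in $(q,a)$.

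\section{Numerical Examples}

We evaluate the bounds with the values $v=8$, $w=2$ and $\theta=400$ used in~\cite{zjs}. Then $\omega=1.25$, $w\theta=800$, and the critical flow is $640$ veh/hr. All numbers come from the formulas above.

\subsection{Rotating Merges}

Table~\ref{tab} gives intervals containing the supremum of the stabilizable loads $\alpha$, where $a=\alpha cp$.

\begin{table}[h]
\centering
\caption{Largest stabilizable load in a rotating merge.}\label{tab}
\begin{tabular}{|l|c|c|c|}
\hline
Weather & Proportional & Best continuous & Best rule using\\
 & rule & upstream rule & the whole state\\ \hline
$p=(0.5,0.5)$ & $[0.5,\,0.625]$ & $[0.5,\,0.625]$ & $1$\\
$p=(0.9,0.1)$ & $[0.5,\,0.625]$ & $[0.625,\,0.782]$ & $1$\\
$p=(0.98,0.02)$ & $[0.5,\,0.625]$ & $[0.781,\,0.977]$ & $1$\\
$k=3$, any $p$ & $[0.333,\,0.417]$ & $1$ & $1$\\ \hline
\end{tabular}
\end{table}

\subsection{A Merge with Positive Capacities}

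The limit does not require links to close completely. Let the upstream capacities be $(600,40)$ in mode 1 and $(40,600)$ in mode 2. Take $c_{0i}=640$, $p=(0.5,0.5)$ and $a_1=a_2$. The necessary condition of~\cite{zjs} allows $a_j\le320$. For $R\in[640,800]$, the inequality $\Phi(a,R)\le1$ is equivalent to $a_j\le40+(R-80)/4$. Hence inflows $a_j<180$ can be stabilized by an upstream rule. For $a_j>220$, the total queue diverges under every continuous upstream rule, however slowly the weather changes.

\section{Conclusion}

At a two-link merge, continuous allocation based on the two queue lengths obeys a constraint that mean capacities do not reveal. For clear two-mode merges, it is the only additional constraint, up to the factor $1+w/v$. For rotating merges, it disappears when a third state variable is observed.

We have not removed the factor $1+w/v$. We have also not proved a converse for more than two modes or for a downstream bottleneck. Theorem~\ref{th:limit} does not cover discontinuous rules, or controllers that have memory or measure flows. Our constructions oscillate on a fine scale, and their behavior under measurement noise remains to be studied.

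\appendix
\section{Proofs}

\subsection{Proof of Theorem~\ref{th:limit}}\label{app:limit}

\emph{A line that all modes cross.} Put $g_j(i,x)=\min\{c_{ji},x_jw\theta\}$. By~\eqref{eq:model}, $f_j\le g_j(i,x(q))$ at all times. For $\nu\in[-1,1]$ let
\[
A(i,x,\nu)=(1+\nu)\big(a_1-g_1(i,x)\big)+(1-\nu)\big(a_2-g_2(i,x)\big).
\]
The minimax theorem gives
\[
\max_{|\nu|\le1}\min_iA(i,x,\nu)=2\min_\pi\max_j\Big(a_j-\sum_i\pi_ig_j(i,x)\Big).
\]
The right side is positive because $\Phi(a,w\theta)>1$. It is continuous in $x$, so it is at least $3\gamma$ on $\mathcal X$ for some $\gamma>0$.

A maximizing $\nu$ at $x$ gives $\min_iA\ge2\gamma$ in a neighborhood of $x$. Since $A$ is affine in $\nu$, a finite partition of unity yields a Lipschitz function $N:\mathcal X\to[-1,1]$ with $A(i,x,N(x))\ge2\gamma$ for all $i$ and $x$. Neither $\gamma$ nor $N$ depends on the rule.

Extend the rule to $\R^2$ by taking positive parts of its arguments. Choose a smooth function $\nu:\R^2\to[-1,1]$ uniformly so close to $N(x(\cdot))$ that $A(i,x(q),\nu(q))\ge\gamma$ everywhere. A locally finite partition of unity provides one. If the rule is $L$-Lipschitz, use mollification instead. The derivatives of $\nu$ are then bounded by $L'=C(1+L)$, with $C$ independent of the rule.

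Use the coordinates $u=q_1-q_2$ and $s=q_1+q_2$. Since $1\pm\nu\ge0$, every solution satisfies
\begin{equation}\label{eq:cross}
\dot s+\nu\dot u=(1+\nu)(a_1-f_1)+(1-\nu)(a_2-f_2)\ge\gamma .
\end{equation}

\emph{An increasing function.} Consider the scalar equation $ds/du=-\nu(u,s)$. Its right side is smooth and bounded, so its solutions are unique and exist for all $u$. Fix $u_0$. Let $H(u,s)$ be the value at $u_0$ of the solution $S(\cdot)$ through $(u,s)$. Then $H$ is smooth, and
\begin{equation}\label{eq:H}
\begin{gathered}
|H-s|\le|u-u_0|,\qquad \partial_uH=\nu\,\partial_sH,\\
\partial_sH=\exp\Big(\int_{u_0}^u\partial_s\nu(z,S(z))\,dz\Big)>0 .
\end{gathered}
\end{equation}
By~\eqref{eq:cross}, along every trajectory of the merge,
\begin{equation}\label{eq:Hdot}
\dot H=\partial_sH\,(\dot s+\nu\dot u)\ge\gamma\,\partial_sH>0 .
\end{equation}

\emph{Divergence.} Take $u_0=0$. In the quadrant we have $|u|\le s$, so $0\le H\le2s$. On the triangle $\{|u|\le s\le M\}$, the derivative $\partial_sH$ is at least some $h_M>0$. Suppose that $s(t)\le M$. By~\eqref{eq:Hdot}, the time spent in the triangle before $t$ is at most $2M/(\gamma h_M)$. So the total time spent in each such triangle is finite. Since $|\dot s|$ is bounded, $s(t)\to\infty$.

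\emph{Rate.} Let the rule be $L$-Lipschitz. Let $K$ be a bound on $|\dot u|$ that is independent of the rule, and put $\tau=1/(KL')$. Fix $t$ and take $u_0=u(t)$, so that $H=s(t)$ at time $t$.

During $[t,t+\tau]$ we have $|u-u_0|\le1/L'$, and hence $\partial_sH\ge1/e$. Afterwards $H$ continues to increase. By~\eqref{eq:H}, for every $t'\ge t+\tau$,
\[
s(t')-s(t)+|u(t')-u(t)|\ge\gamma\tau/e .
\]
The left side is at most $2\max_{j=1,2}|Q_j(t')-Q_j(t)|$. So the points $(Q_1,Q_2)(n\tau)$, $n\ge0$, are pairwise at least $d=\gamma\tau/(2e)$ apart in the maximum norm. A square of side $M$ contains at most $(1+M/d)^2$ such points. Therefore
\[
\max_{t'\le t}|Q(t')|\ge d\big(\sqrt{t/\tau}-1\big)=\frac{\gamma}{2e}\big(\sqrt{t\tau}-\tau\big),
\]
which proves the second claim. \qed

\subsection{Two Stability Lemmas}

The first lemma is the standard exponential drift argument~\cite{hajek}.

\begin{lemma}\label{le:drift}
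Consider a Lipschitz rule or the proportional rule. Let $W\ge0$ be a Lipschitz function of $q$. Suppose there are $T,M,\gamma>0$ such that $\E[W(Q(T))]\le W(q)-\gamma$ for every initial condition $(i,q)$ with $W(q)\ge M$. Then there are $\beta>0$ and $C<\infty$ such that $\limsup_t\E[e^{\beta W(Q(t))}]\le C$ for every initial condition.
\end{lemma}
\begin{proof}
Velocities are bounded, so $W$ changes by at most some $K$ in time $T$. Take $\beta\le\min\{1/K,\gamma/(2K^2)\}$ and use $e^z\le1+z+z^2$ for $|z|\le1$. With $W_n=W(Q(nT))$, the Markov property gives
\[
\E e^{\beta W_{n+1}}\le(1-\beta\gamma/2)\,\E e^{\beta W_n}+e^{\beta(M+K)} .
\]
Iterate this inequality. Intermediate times cost at most a factor $e^{\beta K}$.
\end{proof}

If Lemma~\ref{le:drift} applies to $W=q_j$ for each $j\ge1$, the merge is stable. This follows from $q_0\le\theta$ and $e^{\beta s/k}\le\frac1k\sum_je^{\beta q_j}$.

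We also use two facts about the weather. The expected time in mode $i$ during $[0,T]$ differs from $p_iT$ by at most a constant. The expected number of switches in $[0,T]$ is at most $\bar\lambda T$.

The \emph{loss} of link $j$ on a time interval is the integral of $c_{jI(t)}-f_j\ge0$ over that interval.

\begin{lemma}\label{le:loss}
Consider a clear merge with $\gamma_0=\min_{j\ge1}(\bar c_j-a_j)>0$.
\begin{enumerate}
\item[(a)] Under any rule, $\{q_0\le c/v\}$ is invariant. The total loss of all upstream links before this set is reached is at most $\theta$.
\item[(b)] There is $T_0$ with the following property. A Lipschitz rule is stabilizing if, for some $T\ge T_0$ and $M'$, each link $j$ has expected loss at most $\gamma_0T/2$ on $[0,T]$ from every initial condition with $q_j\ge M'$.
\item[(c)] For each $t_0\ge0$ there is $\varepsilon_0>0$ with the following property. A Lipschitz rule is stabilizing if each link $j$ has loss at most $\varepsilon_0(1+\tau)$ on every interval of length $\tau$ after time $t_0$ on which the mode is constant, $Q_0\le c/v$ and $Q_j\ge c/v$.
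\end{enumerate}
\end{lemma}
\begin{proof}
(a) If $q_0\ge c/v$, the downstream discharge is at least $\sum_{j\ge1}c_{ji}$. Hence $\dot Q_0\le-\sum_{j\ge1}(c_{ji}-f_j)\le0$, which gives both claims.

(b) We have $\E[Q_j(T)]-q_j\le-\gamma_0T+C+\gamma_0T/2$, where $C$ is independent of $T$ and of the rule. For large $T$, Lemma~\ref{le:drift} applies to $W=q_j$.

(c) If $q_j\ge c/v+cT$, then $Q_j\ge c/v$ on $[0,T]$. The expected loss of link $j$ is then at most $ct_0+\theta+\varepsilon_0(1+\bar\lambda T+T)$. Take $\varepsilon_0=\gamma_0/(8+4\bar\lambda)$ and $T$ large, and apply (b).
\end{proof}

\subsection{Proof of Theorem~\ref{th:sharp}}\label{app:sharp}

\emph{Cases settled by a constant split.} Suppose a constant $x$ satisfies $a_j<\sum_ip_i\min\{c_{ji},x_jr\}$ for both $j$. By Lemma~\ref{le:loss}(a), Lemma~\ref{le:drift} then applies to $W=q_j$ for large $T$. So $x$ is stabilizing.

Let $h_j=\max_ic_{ji}$ and $b_j=\min_ic_{ji}$. If $h_1+h_2\le r$, any split with $x_jr\ge h_j$ works. Otherwise the two maxima occur in different modes. Label the modes so that the upstream capacities are $(h_1,b_2)$ in mode 1 and $(b_1,h_2)$ in mode 2. Both sums are at most $r<h_1+h_2$, so $h_j>b_j$.

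If $a_1\le b_1$, take $x_1r=b_1+\varepsilon$ with $\varepsilon>0$ small. Link 1 then has mean service above $b_1$. Link 2 has mean service at least $\bar c_2-\varepsilon>a_2$, because $x_2r\ge h_2-\varepsilon$. The case $a_2\le b_2$ is symmetric. From now on assume $a_j>b_j$ for both $j$.

\emph{Normalization.} Put
\[
\hat c_j=h_j-b_j,\qquad\hat r=r-b_1-b_2,\qquad
\rho_j=\frac{a_j-b_j}{\hat c_j},\qquad\rho=\rho_1+\rho_2 .
\]
Then $\hat r\ge\hat c_j$ and $0<\rho_j<p_j$, so $\rho<1$.

Since $\Phi(a,r)<1$, there are $\pi$ and $x^*$ with $x_1^*+x_2^*=1$ such that
\[
a_j-b_j<\pi_j\min\{\hat c_j,\ x_j^*r-b_j\}\qquad(j=1,2).
\]
Let $z_j=(x_j^*r-b_j)/\hat r$ and $\xi_j=\min\{1,z_j\hat r/\hat c_j\}$. Then $z_j>0$, $z_1+z_2=1$, and $\rho_1/\xi_1+\rho_2/\xi_2<1$. Define
\[
\kappa_j=\frac{1-\rho}{\rho_j},\qquad\sigma_j=\frac{1-\xi_j}{\kappa_j\xi_j}.
\]
We have $\sigma_j\ge0$ and
\[
\sigma_1+\sigma_2=\frac{\rho_1/\xi_1+\rho_2/\xi_2-\rho}{1-\rho}<1 .
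\]
Hence the numbers $m_j=\sigma_j/(1-\sigma_j)\ge0$ satisfy $m_1m_2<1$.

\emph{Coordinates.} Fix $\delta>0$ and $0<\varepsilon<1/4$. Let $G$ be a smooth function whose derivative is $\delta$-periodic with values in $[0,1]$. Require $G'=1$ within distance $\varepsilon\delta$ of $\delta\Z$, and $G'=0$ beyond distance $2\varepsilon\delta$. Then
\begin{equation}\label{eq:G}
|G(y)-G(y')|\le4\varepsilon(|y-y'|+\delta).
\end{equation}
Set
\[
Y_l=\frac{q_1}{\hat c_1}+\frac{q_2}{\hat c_2}+\kappa_l\frac{q_l}{\hat c_l}\qquad(l=1,2),
\]
and define $U=(U_1,U_2)$ by
\begin{equation}\label{eq:U}
Y_1=U_1-m_2G(U_2),\qquad Y_2=U_2-m_1G(U_1).
\end{equation}
Eliminating $U_2$ gives $U_1=Y_1+m_2G(Y_2+m_1G(U_1))$. The right side is a contraction in $U_1$, so $U$ exists and is unique. The Jacobian determinant of~\eqref{eq:U} is
\[
J=1-m_1m_2G'(U_1)G'(U_2)\in[1-m_1m_2,\,1].
\]
Thus $U$ is a smooth function of $q$, with first derivatives bounded independently of $\delta$ and $\varepsilon$.

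\emph{The rule.} Let $D(y)=\min\{1,\operatorname{dist}(y,\delta\Z)/(\varepsilon\delta)\}$, and set
\begin{gather*}
\hat x_1=z_1\big(1-D(U_2)\big)+z_2D(U_1),\qquad
\hat x_2=z_2\big(1-D(U_1)\big)+z_1D(U_2),\\
x_j=(b_j+\hat r\hat x_j)/r .
\end{gather*}
This is a Lipschitz upstream rule whose shares sum to one.

\emph{The barrier.} While $Q_j\le b_j/v$ we have $\dot Q_j\ge a_j-b_j>0$. So there is a time $t_0$, independent of the rule and the initial condition, after which $Q_j\ge b_j/v$ for both $j$.

Consider an interval of length $\tau$ after $t_0$ on which the mode is 1 and $Q_0\le c/v$. There $f_2=b_2$, so link 2 has no loss. Suppose also that $Q_1\ge c/v$ on the interval, and let $\eta=(f_1-b_1)/\hat c_1$. Then
\[
\underline\eta(U):=\min\{1,\hat x_1\hat r/\hat c_1\}\le\eta\le1 .
\]
From $\dot Q_1=\hat c_1(\rho_1-\eta)$ and $\dot Q_2=\hat c_2\rho_2$ we obtain
\[
\dot Y_1=1-\eta-\kappa_1\eta,\qquad\dot Y_2=1-\eta .
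\]
Differentiating~\eqref{eq:U} gives
\[
J\dot U_2=\Psi(\eta,U_1):=1-\eta+m_1G'(U_1)(1-\eta-\kappa_1\eta).
\]
The function $\Psi$ is decreasing in $\eta$. We claim that $\Psi(\underline\eta(U),U_1)\le0$ whenever $U_2\in\delta\Z$. On these lines $\hat x_1=z_1+z_2D(U_1)$, and there are two cases.
\begin{itemize}
\item If $D(U_1)=1$, then $\underline\eta=1$, and $\Psi(1,U_1)=-m_1\kappa_1G'(U_1)\le0$.
\item If $D(U_1)<1$, then $G'(U_1)=1$ and $\underline\eta\ge\xi_1$. In this case
\[
\Psi(\xi_1,U_1)=\kappa_1\xi_1\big((1+m_1)\sigma_1-m_1\big)=0 .
\]
\end{itemize}
This proves the claim. Since $\underline\eta$ is Lipschitz, there is a constant $C'$ such that $\dot U_2\le C'(U_2-n\delta)$ whenever $n\in\Z$ and $U_2\ge n\delta$. By Gr\"onwall's inequality, $U_2$ cannot cross $n\delta$ upward. So $U_2$ increases by at most $\delta$ on the interval.

\emph{The loss.} The speed $|\dot U_1|$ is at most a constant $C$ that is independent of $\delta$ and $\varepsilon$. By~\eqref{eq:G} and~\eqref{eq:U}, the loss of link 1 on the interval is
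\[
\hat c_1\int(1-\eta)\,dt=\hat c_1\int\dot Y_2\,dt\le\hat c_1\big(\delta+4m_1\varepsilon(C\tau+\delta)\big).
\]
The construction is symmetric in the two indices, so the corresponding bounds hold in mode 2. For small $\delta$ and $\varepsilon$, Lemma~\ref{le:loss}(c) applies. \qed

\subsection{Proof of Proposition~\ref{pr:prop}}\label{app:prop}

Let $\sigma=\sum_ja_j/p_j$, and let $x$ be the initial vector of shares. Fix $T$ and let the initial value of $s$ tend to infinity. On $[0,T]$ the shares equal $x+o(1)$ uniformly, and the term $vq_j$ in~\eqref{eq:model} can be dropped. Below, constants $C$ do not depend on $T$.

Suppose $\sigma<c$. While $Q_0\le c/v$, the flow of the open link is at least $c$ times its share. With Lemma~\ref{le:loss}(a), this gives
\[
\E[Q_j(T)]-q_j\le T(a_j-p_jcx_j)+C+o(1).
\]
Take $W=(\sum_{j\ge1}q_j^2/a_j)^{1/2}$. Its partial derivatives are $(s/W)x_j/a_j$, and $s/W$ lies between two positive constants. Its Hessian is $O(1/s)$. By the Cauchy--Schwarz inequality,
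\[
\sum_j\frac{x_j}{a_j}(a_j-p_jcx_j)=1-c\sum_j\frac{p_jx_j^2}{a_j}\le1-\frac c\sigma<0 .
\]
So Lemma~\ref{le:drift} applies to $W$ for large $T$, and the merge is stable.

Suppose $\sigma>\omega c=w\theta$. Now $\E[Q_j(T)]-q_j\ge T(a_j-p_jw\theta x_j)-C-o(1)$. Take $W=\sum_{j\ge1}q_j/p_j$. For large $T$ and some $M$, its expected increment over time $T$ is at least $1$ whenever $W\ge M$. Its increments are bounded.

As in Lemma~\ref{le:drift}, for small $\beta$ the expectation of $e^{-\beta W(Q(nT))}$ contracts by a fixed factor at each step, until the sampled value of $W$ first falls below $M$. Start from $W>M$. By optional stopping, with positive probability this never happens. On that event the contraction forces $W\to\infty$ almost surely. Fatou's lemma then rules out stability. \qed

\subsection{Proof of Proposition~\ref{pr:rate}}\label{app:rate}

Take $x_1=\cos^2(\pi s/\delta)$ and $x_2=1-x_1$. Consider an interval of length $\tau$ on which the mode is $j$, $Q_j\ge c/v$ and $Q_0\le c/v$. The levels of $s$ at which $x_j=1$ are spaced $\delta$ apart, and at these levels $\dot s=\alpha c-c<0$. So $s$ increases by at most $\delta$ on the interval. Equivalently, link $j$ discharges at least $\alpha c\tau-\delta$.

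Let $T_j(t)$ be the time spent in mode $j$ up to $t$, and let $N(t)$ be the number of switches. Apply the bound from the last time before $t$ at which $Q_j\le c/v$, or from time $0$ if there is none. With Lemma~\ref{le:loss}(a),
\[
Q_j(t)\le Q_j(0)+\frac cv+\theta+2\alpha c\max_{t'\le t}|T_j(t')-p_jt'|+\delta\big(N(t)+1\big).
\]
The law of large numbers gives $\limsup_tQ_j(t)/t\le\delta\bar\lambda$ almost surely. Take $\delta=\varepsilon/(2\bar\lambda)$. \qed

\subsection{Proof of Theorem~\ref{th:three}}\label{app:three}

Let $d=c-|a|>0$. Write $\ell=c-\sum_jf_j$ for the loss rate of the open link, so that $\dot s=\ell-d$. Closed links have no loss.

\medskip\noindent\textbf{Part (a).} For $l=1,2,3$ put $Y_l=s+dq_l/a_l$. In every mode $j\ne l$ we have $\dot Q_l=a_l$, and hence
\begin{equation}\label{eq:counter}
\dot Y_l=\ell .
\end{equation}
Let $P_l=\delta(4k)^{l-3}$. For $j=1,\dots,k$, the \emph{$(l,j)$-cores} are the intervals
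\[
\frac{P_l}{k}\,[\,j-1,\ j-\tfrac12\,]+nP_l,\qquad n\in\Z .
\]
Let $B_{lj}:\R\to[0,1]$ be Lipschitz, equal to $1$ on these cores, and zero beyond distance $P_l/(8k)$ from them. For fixed $l$, the functions $B_{lj}$ have disjoint supports. Define
\[
\chi_j=\prod_{l\in\{1,2,3\}\setminus\{j\}}B_{lj}(Y_l),\qquad
x_j=\chi_j+\frac1k\Big(1-\sum_{j'=1}^k\chi_{j'}\Big).
\]
For $j\ne j'$, some $l\in\{1,2,3\}$ differs from both, so $\chi_j\chi_{j'}=0$. Therefore $x$ is a Lipschitz upstream rule with shares summing to one, and $\chi_j=1$ implies $x_j=1$.

Consider an interval on which the mode is $j$, $Q_0\le c/v$ and $Q_j\ge c/v$. Let $S$ be the loss since its start. By~\eqref{eq:counter}, every argument $Y_l$ of $\chi_j$ equals its starting value plus $S$.

Any interval of length $2P_l$ contains a whole $(l,j)$-core. That core has length $P_l/(2k)\ge2P_{l'}$ for all $l'<l$. Choosing cores in decreasing order of $l$, we find a nondegenerate interval of values of $S$ inside $[0,2\delta]$ on which $\chi_j=1$. There $\dot S=\ell=0$, so $S$ cannot pass this interval. The loss is thus at most $2\delta$. For small $\delta$, Lemma~\ref{le:loss}(c) applies.

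\medskip\noindent\textbf{Part (b).} We use parameters $0<K\le1/6$, $\kappa=Kd$, $0<\delta\le\kappa/v$ and $M$, to be chosen in Step 5. Put
\[
y=c-vq_0,\qquad Y=(1+K)y/v-Ks .
\]
On the invariant set $\{y\ge0\}$,
\begin{equation}\label{eq:y}
\dot y=v(\ell-y),\qquad\dot Y=\ell+\kappa-(1+K)y .
\end{equation}
Write $[z]=\min\{1,\max\{0,z\}\}$ and $\psi=[3-y/\kappa]$. Define the Lipschitz rule
\[
x_1=\psi\cos^2(\pi Y/\delta)+(1-\psi)\,[q_1-M],\qquad x_2=1-x_1 .
\]
Call link 1 \emph{favored} when $q_1\ge M+1$, and link 2 favored when $q_1\le M$. Steps 1--4 take place in $\{y\ge0\}$.

\emph{Step 1: a decrease estimate.} Consider an interval of length $\tau$ on which the mode is $j$, $Q_j\ge c/v$ and $\kappa\le y\le3\kappa$. Assume that either $y\le2\kappa$ throughout, or link $j$ is favored throughout.

Then $x_j=1$ at levels of $Y$ spaced $\delta$ apart. At these levels $\ell=0$, so $\dot Y<0$. Hence $Y$ increases by at most $\delta$. By~\eqref{eq:y},
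\[
\dot y/v=\dot Y-\kappa+Ky\le\dot Y-\kappa/2 .
\]
So the increase of $y$ on the interval is at most
\begin{equation}\label{eq:dy}
v\delta-v\kappa\tau/2 .
\end{equation}

\emph{Step 2: a favored link loses little.} Consider an interval of length $\tau$ on which the mode is $j$, link $j$ is favored and $Q_j\ge c/v$. Whenever $y\ge3\kappa$ we have $x_j=1$, so $\ell=0$ and $\dot y=-vy$. Thus $y$ needs at most time $v^{-1}\ln(c/(3\kappa))$ to enter $[0,3\kappa]$, with no loss on the way. It then stays there.

Since $\ell=y+\dot y/v$, the loss on the interval is at most $3\kappa(\tau+1/v)$. By~\eqref{eq:dy}, $y$ cannot remain in $[\kappa,3\kappa]$ for longer than $6/v$. So $y\le\kappa$ at some time in the interval, provided that
\[
\tau\ge T_1:=v^{-1}\big(\ln(c/(3\kappa))+7\big).
\]

\emph{Step 3: a small value of $y$ persists.} Suppose that $y(t_1)\le\kappa$ and that both queues are at least $c/v$ on $[t_1,T]$. Let $N$ be the number of switches in $[0,T]$, and suppose that $(N+1)v\delta<\kappa$.

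A passage of $y$ from $\kappa$ to $2\kappa$ would consist of at most $N+1$ intervals as in Step 1. Each adds at most $v\delta$, so no such passage occurs. Hence $y<2\kappa$ on $[t_1,T]$, and the total loss there is at most $2\kappa(T+1/v)$.

\emph{Step 4: $y$ becomes small.} Let $T_2=T_1+(1+cT_1)/a_1$. Let $t^*$ be the first time at which the weather completes a stretch of length $T_2$ in mode 2 followed immediately by a stretch of length $T_1$ in mode 1. Every weather cycle contains this pattern with the same positive probability. So $\E t^*\le C_1$, where $C_1$ may depend on $K$ but not on $\delta$, $M$ or the initial condition.

In mode 2, $Q_1$ increases at rate $a_1$. If $Q_1\le M$ after the first $T_1$ time units of the mode-2 stretch, then link 2 was favored throughout those units. Otherwise $Q_1\ge M+1+cT_1$ at the switch, and link 1 is favored for the next $T_1$ units. In either case Step 2 shows that $y\le\kappa$ at some time up to $t^*$, provided both queues stay at least $c/v$.

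\emph{Step 5: choice of parameters.} For a horizon $T$, set $M=c/v+2cT$ and $M'=M+1+cT$. Each upstream queue moves at speed at most $c$. Fix $j$ and an initial condition with $q_j\ge M'$.

Suppose that $j=1$, or that $j=2$ and $q_1\le M-cT$. Then link $j$ is favored on $[0,T]$. By Step 2 and Lemma~\ref{le:loss}(a), its expected loss is at most
\[
\theta+3\kappa\big(T+(1+\bar\lambda T)/v\big).
\]

In the remaining case, both queues stay at least $c/v$ on $[0,T]$. If $y(0)<0$, the loss before $y$ enters $[0,\kappa]$ is at most $\theta$. If $y(0)\ge0$, Step 4 bounds the part of this loss that falls in $[0,T]$ by $ct^*$. By Step 3, the expected loss on $[0,T]$ is at most
\[
\theta+cC_1+2\kappa(T+1/v)+cT\,\Pr\{(N+1)v\delta\ge\kappa\}.
\]

First choose $K$ so that $3\kappa(1+\bar\lambda/v)\le\gamma_0/8$. Then choose $T\ge T_0$ so that $\theta+cC_1+3\kappa/v\le\gamma_0T/8$. Finally choose $\delta$ so that the probability above is at most $\gamma_0/(8c)$. Both bounds are now below $\gamma_0T/2$, and Lemma~\ref{le:loss}(b) completes the proof. \qed

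\end{document}
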